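# The skewing method on arbitrary univariate designs: optimal rates and the price of convexity

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C13, C14

*Keywords:* Bias correction; Local linear regression; Minimax risk; Pinsker constant; Skewing method; Sparse design

## Abstract

The skewing method estimates a regression curve by a convex combination of local linear fits. It is meant to match local cubic smoothing while resisting sparse data, but its theory stops at fourth-order bias and requires a smooth, positive design density. This paper treats arbitrary designs for one regressor, allowing the nonnegative kernel weights and the convex coefficients to depend on the design. The resulting estimators are characterized by explicit linear inequalities. For every Hölder smoothness $\beta$, one of them, continued as a constant beyond the data, has unconditional mean squared error $O(n^{-2\beta/(2\beta+1)})$. This holds for bounded curves, bounded error variances and every regressor distribution with more than $2\beta$ moments. Three lines suffice for $\beta=4$. For Sobolev classes of order $k\ge3$, Gaussian errors and loss at the design points, the ratio of the best skewed risk to the minimax risk has exact order $\log n$ on the worst design. The ratio tends to one in probability if the design is sampled from any distribution with more than $2k-1$ moments and a nonzero absolutely continuous part.

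## 1. Introduction

This paper determines how much accuracy can be obtained from convex combinations of local linear ("LL") fits when the design is arbitrary. Such combinations were introduced by Choi and Hall (1998) as the skewing method. They average three fitted lines so that the second- and third-order bias terms cancel. Funke and Hirukawa (2021) carry the method over to the gamma and beta LL estimators of Chen (2002) and obtain the pointwise rate $n^{-4/9}$.

A local cubic fit has the same rate, so the case for skewing rests on sparse designs. Local polynomial estimators have unbounded conditional variance, and their unconditional variance can be infinite (Seifert and Gasser, 1996). An average of lines is expected to be safer than a fitted cubic. However, the bias cancellation in both articles on skewing is derived under a smooth and positive design density, which excludes sparseness in the limit. It is also unclear what convexity costs. For local constant fits it costs a great deal, since nonnegative weights cannot remove second-order bias.

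Related work does not settle these questions. Cheng et al. (2000) apply skewing to density estimation and He and Huang (2009) average a continuum of lines, in both cases reaching fourth-order bias. Cheng et al. (2007) combine LL estimators to reduce variance. Sparse designs have usually been handled by other devices, such as shrinkage (Hall and Marron, 1997) and adaptive bandwidths (Hall et al., 1997).

We study all convex combinations of LL fits whose kernels and coefficients depend on the design only. After characterizing this class, we prove three results.

First, skewing attains the optimal rate for every Hölder smoothness, for bounded curves and error variances, under nothing more than a moment condition on the regressor. The regressor distribution may have atoms, gaps or a singular part. The absolute weights of the estimator sum to at most 1.03 in every sample.

Second, for Sobolev classes with Gaussian errors and loss at the design points, convexity costs at most a factor of order $\log n$ on each individual design. Some designs impose this cost as soon as the smoothness order is at least three.

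Third, in the same setting convexity asymptotically costs nothing, even in the constant, under random sampling from any distribution that has enough moments and is not purely singular.

Distribution-free rates are known for other estimators, notably truncated ones (Györfi et al., 2002; Kohler et al., 2009). Exact minimax constants are known for unrestricted estimators (Pinsker, 1980; Nussbaum, 1985; Speckman, 1985; Golubev and Nussbaum, 1990). Our contribution is to reach these benchmarks by averaging lines and to identify the worst-case loss from doing so. The kernels are chosen from the design, and no such claim is made for the particular three-term gamma and beta estimators.

Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

We write $c$ and $C$ for positive constants that may change between lines, $\|\cdot\|$ for the Euclidean norm, and $|I|$ for the cardinality or Lebesgue measure of a set. Ties among design points are allowed. A *run* is a set of consecutive points in an ordered list, and its *range* is the distance between its extreme points.

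## 2. Estimators and Their Properties

### 2.1. The Estimator

Consider $Y_i=m(x_i)+\epsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R$. Fix $x$ and put $u_i=x_i-x$. An *LL fit* at $x$ is the intercept $a$ that minimizes
$$\sum_i K_i\,(Y_i-a-a'u_i)^2$$
over $(a,a')$, provided that this intercept is unique. The weights $K_i\ge0$ are arbitrary, so every kernel, shift and smoothing parameter is covered. A *skewed estimator* is a finite convex combination of LL fits. Its kernel weights and coefficients may depend on $x$ and the design, but not on the responses.

The simplest LL fits are the secants
$$S_{ij}=\frac{u_jY_i-u_iY_j}{u_j-u_i},\qquad u_i\ne u_j .$$
We also use the line of Wald (1940) through the centroids of two groups $A$ and $B$, with $A$ strictly to the left of $B$. Its value at $x$ is
$$\sum_{i\in A,\,j\in B}(u_j-u_i)S_{ij}\Big/\sum_{i\in A,\,j\in B}(u_j-u_i),$$
so it is skewed. Such a value, or the mean response of a group located at $x$, is called a *group line*.

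Call an index set $A$ *initial* if its points lie strictly on one side of $x$ and it contains every point on that side that is strictly closer to $x$ than some member of $A$.

**Theorem 1.** *The estimator $\sum_iw_iY_i$ is skewed if and only if*

*(a) $\sum_iw_i=1$ and $\sum_iw_iu_i=0$;*

*(b) $w_i\ge0$ whenever $u_i=0$;*

*(c) $\sum_{i\in A}|u_i|w_i\ge0$ for every initial set $A$.*

Thus a negative weight is allowed exactly when positive weights closer to $x$ compensate for it in first moment. The proof starts from Jacobi's (1841) representation of a least squares line as an average of secants. Yitzhaki (1996) gives a related representation of the slope.

**Remark 1.** The class is close to the one generated by the gamma kernel $u^{z/b}e^{-u/b}$. Suppose that the design points are distinct and positive. For two adjacent points, choose $z$ so that they receive equal weight. As $b\to0$, the gamma LL fit tends to their secant, because $z\log u-u$ is strictly concave. Section A.2 shows that every skewed estimator is a convex combination of adjacent secants and the secant through the two extreme observations. Up to closure, that last line is therefore the only addition to the gamma fits. The same argument applies to the beta kernel on $(0,1)$.

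### 2.2. Convergence under an Arbitrary Design Distribution

#### 2.2.1. Regularity Conditions

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d., with $E(Y|X)=m(X)$ and $Var(Y|X)\le\sigma^2$. For some $\beta>0$ and $r=\lceil\beta\rceil-1$, the curve satisfies $|m|\le L$ and $|m^{(r)}(u)-m^{(r)}(v)|\le L|u-v|^{\beta-r}$ on $\mathbb R$.

**Assumption 2.** The distribution $P$ of $X$ satisfies $E|X|^\gamma\le\mu$ for some $\gamma>2\beta$.

Assumption 2 is the type of moment condition used by Kohler et al. (2009). It covers every distribution on $[0,1]$ with $\mu=1$, as well as gamma and lognormal regressors.

#### 2.2.2. Risk Bound

**Theorem 2.** *Let $p=\max(1,\lceil\beta\rceil-1)$. There is a linear estimator $\tilde m(x)=\sum_iw_i(x)Y_i$, with weights determined by $\beta$ and the design, that has the following properties.*

*(i) In every sample, $\tilde m(x)$ is a convex combination of at most $p$ group lines for each $x\in[\min X_i,\max X_i]$. Outside this interval it equals the response at a nearest design point.*

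*(ii) In every sample, $\sum_i|w_i(x)|\le1.03$ for all $x$.*

*(iii) Under Assumptions 1 and 2, for every $n\ge1$,*
$$E\int(\tilde m-m)^2\,dP\le C(L^2+\sigma^2)\,n^{-2\beta/(2\beta+1)},$$
*where $C$ depends only on $(\beta,\gamma,\mu)$.*

The exponent cannot be improved even for a uniform regressor (Stone, 1982). For $\beta=4$, a convex combination of three lines has root mean squared error $O(n^{-4/9})$ uniformly over all distributions on $[0,1]$. The expectation includes the design, and no ridge term or truncation is used. By (ii), the conditional variance never exceeds $1.07\sigma^2$.

**Remark 2.** The construction rests on a property shared by all designs. A fixed fraction of the points have large groups of other points at geometrically increasing distances, and interpolation from such groups is both skewed and stable. We estimate the curve at those points, remove them, and repeat with wider cells. The constants produced by this argument are large and have not been optimized.

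### 2.3. The Price of Convexity on a Given Design

A worst-case rate does not show whether skewing takes advantage of an easy design. We therefore compare estimators on each design separately.

**Proposition 1.** *Let the errors be uncorrelated, with mean zero and variance at most $\sigma^2$. Fix $p\ge1$, a design, and a partition of it into $J$ runs. There are skewed estimators $\tilde m(x_i)$ such that, for every $m$,*
$$\sum_iE\{\tilde m(x_i)-m(x_i)\}^2\le C_p\log(en)\Big[\sigma^2J+\min_g\sum_i\{m(x_i)-g_i\}^2\Big].$$
*The minimum is over vectors $g$ that agree on each run with a polynomial of degree at most $p$.*

**Assumption 3.** The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the design. The curve belongs to the class $\mathcal W$ of functions with locally absolutely continuous $m^{(k-1)}$ and $\int_{\mathbb R}(m^{(k)})^2\le Q$, where $k\ge2$ is an integer and $Q>0$.

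For a given design, define the minimax risk over all estimators by
$$R_n^*=\inf_{\hat m}\sup_{m\in\mathcal W}\sum_iE\{\hat m(x_i)-m(x_i)\}^2 .$$
Let $R_n^s$ be the same infimum over estimators that are skewed at every $x_i$.

**Theorem 3.** *Under Assumption 3, for $k\ge3$ and $n\ge2$,*
$$c_k\log n\le\sup_{x_1,\dots,x_n\in\mathbb R}\frac{R_n^s}{R_n^*}\le C_k\log n .$$
*The lower bound already holds for designs in $[0,1]$. For $k=2$ the supremum is bounded by an absolute constant.*

The designs that give the lower bound are strongly right-skewed. They have atoms at geometrically increasing positions with geometrically decreasing frequencies. A polynomial fit can extrapolate curvature from the heavy atoms to the light ones, whereas an average of lines cannot.

### 2.4. A Limit Case: Full Efficiency

Those designs change with $n$. Under random sampling from a distribution that is not purely singular, the loss disappears.

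**Theorem 4.** *Let Assumption 3 hold. Suppose that the design is an i.i.d. sample from $P$, with $E|X|^\gamma<\infty$ for some $\gamma>2k-1$. Let $f$ be the density of the absolutely continuous part of $P$, and put $F=\int f^{1/(2k)}$. Then $n^{-1/(2k+1)}R_n^s$ and $n^{-1/(2k+1)}R_n^*$ both converge in probability to*
$$\Pi=\{(2k+1)Q\}^{1/(2k+1)}\left\{\frac{k\sigma^2F}{\pi(k+1)}\right\}^{2k/(2k+1)} .$$
*In particular, $R_n^s/R_n^*\to1$ in probability whenever $F>0$.*

The integral $F$ is finite by Hölder's inequality. The density need not be continuous or bounded away from zero on any interval.

**Remark 3.** The reason for full efficiency is that the kernel $K(v)=\sin v/(\pi v)$ satisfies
$$\int_0^tvK(v)\,dv=\frac{1-\cos t}{\pi}\ge0,$$
which is the continuous version of condition (c). Kernels whose Fourier transform decreases in $|\omega|$, including Pinsker's, are scale mixtures of this one.

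**Remark 4.** Knowledge of $P$ is not needed to attain $R_n^s$. The maximal risk is convex in the weights, and Theorem 1 imposes linear constraints. The best weights therefore solve a convex program determined by the design, $k$ and $Q/\sigma^2$.

## 3. Conclusion

With kernels chosen from the design, convex combinations of LL fits attain optimal rates of every order under a moment condition on a single regressor, and their weights can be kept uniformly stable. In the Gaussian Sobolev model of order at least three, with loss at the design points, the worst-case cost of convexity has order $\log n$. The cost vanishes asymptotically under the sampling conditions of Theorem 4 when $F>0$. It remains open whether the extra secant in Remark 1 can be dropped, and what happens with several regressors.

## A. Appendix

### A.1. Useful Lemmas

Theorem 1 is used below; its proof in Section A.2 does not rely on these lemmas. Put $N_0=3\cdot13^p$ and $\rho=1-1/(2N_0)$.

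**Lemma A.1.** *Any $N\ge N_0$ design points contain a subset $G$ of size $\lfloor N/N_0\rfloor\ge(1-\rho)N$ with the following property. For each $i\in G$ there are weights $w_{ij}$, supported on the given points outside $G$, such that:*

*(i) $\sum_jw_{ij}Y_j$ is a convex combination of at most $p$ group lines at $x_i$;*

*(ii) $\sum_jw_{ij}g(x_j)=g(x_i)$ for every polynomial $g$ of degree at most $p$;*

*(iii) $\sum_j|w_{ij}|\le1.03$ and $\sum_{i\in G}\sum_jw_{ij}^2\le1.03^2$.*

*Proof.* **Step 1 (geometric nodes).** Suppose that
$$u_0u_1\le0,\qquad u_1\ne0,\qquad |u_j|\ge5|u_{j-1}|\quad(1\le j\le p).\tag{1}$$
The Lagrange weights for interpolation at zero are
$$l_j=\gamma_j\prod_{r<j}\Big(-\frac{u_r}{u_j}\Big),\qquad 
\gamma_j=\prod_{r<j}\Big(1-\frac{u_r}{u_j}\Big)^{-1}\prod_{r>j}\Big(1-\frac{u_j}{u_r}\Big)^{-1}.$$
Since $\sum_{r\ge1}5^{-r}=1/4$, we have $9/16\le\gamma_j\le16/9$. Hence $l_0,l_1\ge0$, and
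$$\min(|u_0|l_0,|u_1|l_1)\ge\tfrac9{16}|u_0|,\qquad 
\sum_{j\ge2}|u_jl_j|\le\tfrac{16}9|u_0|\sum_{j\ge2}5^{1-j}=\tfrac49|u_0|.$$
It follows that
$$\sum_{j\in A}|u_j|l_j\ge0\quad\text{whenever }A\text{ contains }0\text{ or }1.\tag{2}$$
Because $\sum l_j=1$, we also have
$$\sum_j|l_j|\le1+\tfrac{32}9\sum_{j\ge2}5^{-j(j+1)/2}<1.03.\tag{3}$$

**Step 2 (finding the groups).** Let $I_0$ be the given points. For $t=1,\dots,p$, take 13 consecutive runs of $\lfloor|I_{t-1}|/13\rfloor$ points from $I_{t-1}$. Among the 11 inner runs, let $I_t$ be one with the smallest range $r_t$. At least five inner runs lie on one side of $I_t$. Let $B_{p+1-t}$ be the extreme run on that side. Its distance from $I_t$ is at least $5r_t$.

Finally, take three consecutive runs of $\lfloor|I_p|/3\rfloor$ points from $I_p$. Let $G$ be the middle one, and let $B_0$ be the one on the side opposite to $B_1$. Every $B_j$ has at least $|G|$ points.

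**Step 3 (the weights).** Fix $i\in G$. If all points of $B_0$ equal $x_i$, use the mean response in $B_0$. Otherwise $r_p>0$. Draw one point uniformly and independently from each $B_j$, and let $U_j$ be its position relative to $x_i$. Every draw satisfies (1), and all draws are ordered in the same way. Their Vandermonde determinant $\Delta$ therefore has a fixed sign. Put
$$W_j=E(\Delta l_j)/E\Delta,$$
and give weight $W_j/|B_j|$ to each point of $B_j$.

The cofactor $\Delta l_j$ does not involve $U_j$. For every function $g$, therefore,
$$W_j\,Eg(U_j)=E\{\Delta l_j\,g(U_j)\}/E\Delta.\tag{4}$$
Summing (4) over $j$ gives (ii). Taking $g(u)=|u|$ and using (2) shows that $(W_j)$ satisfies the conditions of Theorem 1 for the $p+1$ group centroids. It is thus a convex combination of secants through centroids. These weight vectors lie in an affine space of dimension $p-1$, so $p$ of them suffice by Carathéodory's theorem. This proves (i).

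By (3), $\sum|W_j|\le1.03$. Each individual weight is then at most $1.03/|G|$ in absolute value, and (iii) follows. □

For the next lemma, let $p=k-1$. Suppose that some design points are partitioned into $J$ runs, each satisfying
$$(\text{number of points})\times(\text{range})^{2k-1}\le\lambda.\tag{5}$$
A *round* applies Lemma A.1 to every run with at least $N_0$ points and uses $Y_i$ to estimate $m(x_i)$ in the smaller runs. It leaves at most a fraction $\rho$ of each run untreated, and its total variance is at most $N_0\sigma^2J$.

On an interval $I$, the squared Taylor remainder is at most $|I|^{2k-1}\int_I(m^{(k)})^2$. The total squared bias of a round is therefore at most $C\lambda\int(m^{(k)})^2$, where the integral is over the convex hull of the points.

**Lemma A.2.** *Let $\nu\ge1$ design points lie in an interval $I$, and let $\lambda>0$. There are skewed estimators at these points with total squared bias at most $C_k\lambda\int_I(m^{(k)})^2$ and total variance at most*
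$$C_k\sigma^2\big\{(\nu|I|^{2k-1}/\lambda)^{1/(2k)}+\log(e\nu)\big\}.$$

*Proof.* Before round $t=0,1,\dots$, there remain $\nu_t\le\rho^t\nu$ points. Put
$$M_t=1+\big\lfloor(\nu_t|I|^{2k-1}\rho^{-t/2}/\lambda)^{1/(2k)}\big\rfloor.$$
Cutting by position and by rank gives at most $2M_t$ runs, each with range at most $|I|/M_t$ and at most $\lceil\nu_t/M_t\rceil$ points. They satisfy (5) with $2\lambda\rho^{t/2}$ in place of $\lambda$. There are at most $C\log(e\nu)$ rounds, and summing the bounds for a round gives the result. □

Write $\hat K(\omega)=\int e^{i\omega v}K(v)\,dv$ and $N_K(t)=\int_0^tvK(v)\,dv$, and let
$$\kappa=\frac1{2\pi}\int(1-|\omega|^k)_+^2\,d\omega=\frac{2k^2}{\pi(k+1)(2k+1)}.$$
Fix smooth functions $\psi_0,\dots,\psi_{k-1}$ supported in $[1,2]$ with $\int v^q\psi_r=\mathbf 1\{q=r\}$ for $0\le q<k$.

**Lemma A.3.** *For every $\delta>0$ there is a smooth, compactly supported $K$ such that $K(0)>0$, $N_K(t)>0$ for $t\ne0$, and*
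$$\int v^qK=\mathbf 1\{q=0\}\ \ (0\le q<k),\qquad\int K^2\le\kappa+\delta,\qquad|1-\hat K(\omega)|\le(1+\delta)|\omega|^k.$$

*Proof.* Choose an even, smooth, compactly supported $\Phi$ that equals one near zero and is nonincreasing on $[0,\infty)$, with $\Phi\ge(1-|\omega|^k)_+$ and $(2\pi)^{-1}\int\Phi^2<\kappa+\delta$. Let $\hat K_0=\Phi$. Then $K_0(0)>0$ and $K_0$ has the required moments. Integration by parts gives
$$N_{K_0}(t)=\frac1\pi\int_0^\infty\{-\Phi'(\omega)\}\frac{1-\cos\omega t}{\omega}\,d\omega>0\qquad(t\ne0).$$
This is the sum of a constant $a>0$ and a Schwartz function.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one on $[-1,1]$. Put $N_T(t)=a+\chi(t/T)\{N_{K_0}(t)-a\}$ and $K_T(t)=N_T'(t)/t$. Then $K_T$ has compact support and tends to $K_0$ in the Schwartz topology. Moreover, $N_T\ge\min(a,N_{K_0})$, which is bounded away from zero on $|t|\ge1$.

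Restore the moments by setting $K=K_T+\sum_ra_r\psi_r$, where $a_r\to0$ as $T\to\infty$. For large $T$, positivity and the bound on $\int K^2$ are preserved. The first $k$ moments of $K-K_0$ vanish, so
$$|\hat K(\omega)-\Phi(\omega)|\le|\omega|^k\int|v|^k|K-K_0|\le\delta|\omega|^k$$
for large $T$. Since $|1-\Phi|\le|\omega|^k$, the proof is complete. □

**Lemma A.4.** *In the setting of Theorem 4, let $h$ be a constant multiple of $n^{-1/(2k+1)}$, and fix $A,\eta,\zeta>0$. There are a step function $\varphi\ge0$ supported in $[-A,A]$ and a set $E\subset[-A,A]$, at positive distance from the jumps of $\varphi$, such that*
$$|[-A,A]\setminus E|<\zeta,\qquad\varphi\le f\le(1+\eta)\varphi\ \text{ on }E,\qquad\int\varphi^{1/(2k)}\le F+\zeta.$$
*Moreover, for every fixed $R$, with $I$ ranging over intervals,*
$$\sup_{y\in E}\ \sup_{I\subset[-R,R]}\left|\frac{\#\{i:X_i\in y+hI\}}{nh}-f(y)|I|\right|\overset{p}{\to}0.\tag{6}$$

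*Proof.* Round $f$ down to a power of $1+\eta$ where $a\le f\le1/a$, and replace it by zero elsewhere. For small $a$, this simple function satisfies the two-sided inequality outside a subset of $[-A,A]$ of small measure. It agrees, outside a set of arbitrarily small measure, with a step function $\varphi$ taking the same values.

By Lebesgue's differentiation theorem for measures, for almost every $y$ the total variation of $P(du)-f(y)du$ on $[y-t,y+t]$ is $o(t)$. Egorov's theorem makes this uniform outside a set of small measure. Remove all these exceptional sets and small neighborhoods of the jumps to obtain $E$. Then (6) follows, because the empirical distribution function has uniform error $O_p(n^{-1/2})=o_p(h)$. □

### A.2. Proof of Theorem 1

If the positive kernel weights sit at a single location, the intercept is unique only when that location is $x$. It is then an average of responses at $x$. Otherwise the normal equations give Jacobi's formula
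$$a=\sum_{u_i<u_j}K_iK_j(u_j-u_i)^2S_{ij}\Big/\sum_{u_i<u_j}K_iK_j(u_j-u_i)^2.$$
The skewed estimators are thus the convex combinations of secants and responses at $x$.

Associate with $w$ the vector $v_i=|u_i|w_i$, and let $e_i$ be the coordinate vectors. A secant through points on the same side of $x$, with $i$ the closer one, has $v=c(e_i-e_j)$ for some $c>0$. A secant through points on opposite sides has $v=c(e_i+e_j)$. A secant with $u_i=0$ equals $Y_i$. Each satisfies (a)–(c), which proves necessity.

Conversely, let (a)–(c) hold. On each side, move outward from $x$ and match every negative $v_j$ with unused positive mass at strictly closer points. This is possible at distance $t$ by (c), applied to all closer points together with those at distance $t$ that have $v_j<0$. By (a), the unused positive masses on the two sides have equal totals, so they can be matched with each other.

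Together with (b), this expresses $w$ as a nonnegative combination of secants and responses at $x$. The weights of each of these sum to one, as do those of $w$. Hence the coefficients sum to one. □

For Remark 1, observe that $e_i-e_j$ telescopes into differences of adjacent points. Also, $e_i+e_j=(e_{i'}+e_{j'})+(e_i-e_{i'})+(e_j-e_{j'})$, where $i'$ and $j'$ are the extreme points on the two sides.

### A.3. Proof of Theorem 2

We first construct leave-one-out weights for an arbitrary sequence and then use exchangeability, in the manner of Forster and Warmuth (2002).

**Step 1 (construction).** Take $z_1\le\dots\le z_{n+1}$. Divide the points into the shells $\{|z|\le1\}$ and $\{2^{a-1}<|z|\le2^a\}$, $a\ge1$. Shell $a\ge0$ lies in an interval of length $\ell_a=2^{a+1}$, and we treat each shell separately. When $\nu\ge1$ of its points remain untreated, put
$$M=\big\lceil(\nu\ell_a^{2\beta})^{1/(2\beta+1)}\big\rceil.$$

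If $\nu\ge2N_0M$, cut the interval into $M$ equal cells. Apply Lemma A.1 to the untreated points of every cell that has at least $N_0$ of them. These cells contain at least $\nu/2$ such points, so at least $\nu/(4N_0)$ points are treated. Put $b_i=(\ell_a/M)^\beta$ for each of them, and repeat.

If $\nu<2N_0M$, treat each remaining point by linear interpolation between its two neighbors in the full sequence. If it is tied with a neighbor or has only one neighbor, give that neighbor weight one instead. Put $b_i=1$.

In all cases $w_{ii}=0$. By Taylor's theorem, or by $|m|\le L$ in the last case, the bias at $z_i$ is at most $2Lb_i$ in absolute value.

**Step 2 (total cost).** Let $c_i=\|w_i\|^2+b_i^2$. Since $\nu(\ell_a/M)^{2\beta}\le M$, every pass, including the last, contributes at most $CM\le C(\nu\ell_a^{2\beta})^{1/(2\beta+1)}$ to $\sum c_i$. The numbers $\nu$ decrease geometrically. If shell $a$ initially has $\nu_a$ points, then
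$$\sum_ic_i\le C\sum_{a\ge0}(\nu_a2^{2\beta a})^{1/(2\beta+1)}.\tag{7}$$

**Step 3 (the estimator).** To define $\tilde m(x)$, apply Step 1 to the ordered values of $X_1,\dots,X_n,x$. Among the ranks located at $x$, assign to $x$ the first one with the smallest cost. Assign the other ranks to the observations in order, and use the weights of the rank given to $x$. A strictly extreme point never belongs to a set $G$, so (i) and (ii) follow from the construction.

Let $X_{n+1}$ be an independent copy of $X$, and let $c(z)$ be the smallest cost among the ranks of $X_1,\dots,X_{n+1}$ located at $z$. The conditional mean squared error at $X_{n+1}$ is at most $4(L^2+\sigma^2)c(X_{n+1})$. By exchangeability, (7) and Jensen's inequality,
$$Ec(X_{n+1})\le\frac{E\sum_ic_i}{n+1}\le\frac C{n+1}\sum_{a\ge0}\big(2^{2\beta a}E\nu_a\big)^{1/(2\beta+1)}.$$
Markov's inequality gives $E\nu_a\le C(n+1)2^{-\gamma a}$. The series converges because $\gamma>2\beta$, and (iii) follows. □

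### A.4. Proof of Proposition 1

In each run, apply Lemma A.1 repeatedly to the untreated points until fewer than $N_0$ remain. This takes at most $1+2N_0\log n$ applications. Estimate $m(x_i)$ by $Y_i$ at the remaining points, at a cost of at most $N_0\sigma^2$.

Let $e$ be the vector of errors $m(x_i)-g_i$ on the run. The weight matrix of one application has Frobenius norm at most 1.03 and reproduces $g$. Its total variance is thus at most $1.03^2\sigma^2$, and its total squared bias is at most $2.03^2\|e\|^2$. Summing over applications and runs proves the proposition. □

### A.5. Proof of Theorem 3

**Step 1 (upper bound).** We use a partition argument familiar from the study of Volterra operators (Edmunds et al., 1988). For a run $I$, let $\alpha(I)$ be the supremum of
$$\min_{\deg g<k}\sum_{i\in I}\{m(x_i)-g(x_i)\}^2\tag{8}$$
over functions with $\int(m^{(k)})^2\le1$ on the convex hull of $I$. Given $\lambda>0$, partition the design from left to right into maximal runs $I_1,\dots,I_J$ with $\alpha(I_j)\le\lambda$. Proposition 1 gives
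$$R_n^s\le C\log(en)(\sigma^2J+\lambda Q).\tag{9}$$

For $j<J$, the run $I_j^+$ obtained by adding the next point has $\alpha(I_j^+)>\lambda$. Those with odd $j$ are disjoint, and there are $D=\lfloor J/2\rfloor$ of them. For each, choose $m_j$ such that (8) exceeds $\lambda$ on $I_j^+$, while $m_j^{(k)}$ has unit $L^2$ norm and is supported in the convex hull of $I_j^+$. On each of the other selected runs, $m_j$ is a polynomial of degree below $k$. Thus $m=\sum\theta_jm_j$ satisfies
$$\int(m^{(k)})^2=\|\theta\|^2,\qquad\sum_im(x_i)^2\ge\lambda\|\theta\|^2.$$

The mean vectors generated by $\mathcal W$ therefore contain a $D$-dimensional ball of squared radius $\lambda Q$. Independent two-point priors on an inscribed cube give
$$R_n^*\ge c_0\min(\lambda Q,\sigma^2D)$$
for an absolute constant $c_0$. Also $R_n^*\ge\sigma^2$, since $\mathcal W$ contains all constants. The choice $\lambda=2R_n^*/(c_0Q)$ forces $\sigma^2J\le CR_n^*$, and (9) proves the upper bound.

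When $k=2$, the least squares line on each run is already skewed. Then (9) holds without the logarithm.

**Step 2 (lower bound).** Let $k\ge3$. Since $R_n^s\ge R_n^*$, we may assume $T=\lfloor\log_{32}n\rfloor\ge1$. Place $n_j=32^{T-j}$ points at $\tau2^j$ for $2\le j\le T$, and the remaining $n_1\ge32^{T-1}$ points at $2\tau$. For small enough $\tau>0$, the design lies in $[0,1]$ and a global polynomial fit gives
$$R_n^*\le k\sigma^2+nQ(\tau2^T)^{2k-1}\le(k+1)\sigma^2.$$

A linear estimator with finite maximal risk reproduces quadratics, because $\mathcal W$ contains all of them. Consider such a skewed estimator at $x=\tau2^j$. Rescale so that $u_i=(x_i-x)/x$, and put $g(u)=(1+u)(1+4u)$.

The points on the left have $t=|u_i|\in[1/2,1)$. There $-g(-t)/t=5-1/t-4t$ is nonnegative and nonincreasing. Summation by parts and condition (c) give $\sum_{u_i<0}w_ig(u_i)\le0$. Since $\sum_iw_ig(u_i)=g(0)=1$, we obtain
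$$\sum_{u_i\ge0}w_ig(u_i)\ge1.$$
At the atom $\tau2^{j+r}$ we have $0<g\le4\cdot4^r$. By the Cauchy–Schwarz inequality,
$$1\le\|w\|^2\sum_{r\ge0}n_j32^{-r}\,16^{r+1}=32\,n_j\|w\|^2.$$
The $n_j$ estimators at this atom thus have total variance at least $\sigma^2/32$. Hence $R_n^s\ge\sigma^2T/32$. □

### A.6. Proof of Theorem 4

Let $h=h_0n^{-1/(2k+1)}$ for a fixed $h_0>0$, and let $\delta>0$ be small. Steps 1–3 show that, with probability at least $1-\delta-o(1)$,
$$R_n^s\le(1+C\delta)\,nh^{2k}Q+\sigma^2(\kappa F+C\delta)/h,\tag{10}$$
where $C$ does not depend on $\delta$. This gives the upper limit $\Pi$, because
$$\inf_{h_0>0}\,(h_0^{2k}Q+\sigma^2\kappa F/h_0)=\Pi.$$
Step 4 gives the matching lower limit for $R_n^*\le R_n^s$.

**Step 1 (weights at a regular point).** Take $K$ from Lemma A.3, with support in $[-D,D]$ for some $D\ge2$. Given a number $\varphi>0$, put $s=h\varphi^{-1/(2k)}$. Call $x$ *regular at level $\varphi$* if
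$$\left|\frac{\#\{i:X_i\in x+sI\}}{n\varphi s}-|I|\right|\le\eta\quad\text{for all intervals }I\subset[-D,D].$$
Put $v_i=(X_i-x)/s$. At a regular point, integration by parts gives $\sum_ig(v_i)/(n\varphi s)=\int g+O(\eta)$, uniformly over functions $g$ supported in $[-D,D]$ with a given bound on their total variation.

For small $\eta$, there are consequently coefficients $a_r=O(\eta)$ such that the weights
$$w_i=\frac{K(v_i)+\sum_ra_r\psi_r(v_i)}{n\varphi s}$$
reproduce polynomials of degree below $k$ exactly. Indeed, the linear system for the $a_r$ has a matrix within $O(\eta)$ of the identity and a right-hand side of size $O(\eta)$.

Choose $t_0\in(0,1)$ with $K>0$ on $[-t_0,t_0]$. The weights are nonnegative for $|v_i|\le t_0$. If an initial set has its farthest point at $v=t$ with $|t|>t_0$, the sum in (c) equals $s\{N_K(t)+O(\eta)\}$. This is positive for small $\eta$, uniformly in $t$. By Theorem 1, the estimator is skewed.

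Its variance is at most $\sigma^2\{\kappa+\delta+O(\eta)\}/(n\varphi s)$. Its bias is $s^k\int H_x(t)m^{(k)}(x+st)\,dt$, where
$$H_x(t)=\frac{\sum_iw_i(v_i-t)_+^{k-1}-(-t)_+^{k-1}}{(k-1)!}.$$
Let $H$ be defined in the same way with $K(v)dv$ in place of the weights. Both functions vanish outside $[-D,D]$, and $H_x=H+O(\eta)$ uniformly. The function $H$ is Lipschitz, and
$$|\hat H(\omega)|=|1-\hat K(\omega)|/|\omega|^k\le1+\delta.$$

**Step 2 (summing over regular points).** Let $I$ be an interval. Consider the design points that are regular at level $\varphi$ and lie at least $(D+1)s$ inside $I$. Divide $I$ into bins of length $\sqrt\eta\,s$. A bin containing such a point has at most $n\varphi s(\sqrt\eta+\eta)$ design points.

Put $g=m^{(k)}\mathbf 1_I$. For such a point $x$ and any $y$ in its bin,
$$|\mathrm{Bias}(x)|\le s^k\Big|\int H(t)g(y+st)\,dt\Big|+C_K\sqrt\eta\,s^k\int_{|t|\le D+1}|g(y+st)|\,dt.$$
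Square this inequality, average over $y$ in the bin, and sum over $x$. Plancherel's identity and Young's inequality bound the total squared bias by
$$(1+\sqrt\eta)(1+\delta+C_K\sqrt\eta)^2\,n\varphi s^{2k}\int g^2.$$
Now $\varphi s^{2k}=h^{2k}$. Fix $\eta$ small enough, depending on $K$ and $\delta$. The total squared bias and total variance of these points are then at most
$$(1+C\delta)nh^{2k}\int_I(m^{(k)})^2\qquad\text{and}\qquad\sigma^2(\kappa+C\delta)\varphi^{1/(2k)}|I|/h.\tag{11}$$

Apply Lemma A.4 with $\eta/(4D)$ in place of $\eta$, and with $A$ and $\zeta\le\delta$ to be chosen in Step 3. By (6), with probability tending to one, every point within distance $h$ of $E\cap\{\varphi>0\}$ is regular at the level of its step and lies well inside that step. Summing (11) over the steps shows that these points contribute at most the right-hand side of (10).

**Step 3 (all other points).** Put $\lambda=\delta nh^{2k}$. We treat the other points in three groups. Each will have total squared bias at most $C\lambda Q$ and total variance at most $C\sigma^2\delta/h$. The use of partitions that balance mass against length follows Birman and Solomyak (1967).

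*(a) Points outside $[-A,A]$.* Take $A=2^{a_0}$, and apply Lemma A.2 on each interval $\pm(2^{a-1},2^a]$ with $a>a_0$. The logarithmic terms sum to $O_p(\log^2n)$, because $\max|X_i|\le n$ with probability tending to one. By the inequalities of Jensen and Markov, the expectation of the other variance terms is at most
$$C\sigma^2\delta^{-1/(2k)}h^{-1}\sum_{a>a_0}2^{a(2k-1-\gamma)/(2k)}.$$
Choose $A$ so that this is at most $\sigma^2\delta^2/h$. These terms then exceed $\sigma^2\delta/h$ with probability at most $\delta$.

*(b) Points of $[-A,A]$ farther than $h$ from $E$.* They lie in at most $r=\lceil\zeta/h\rceil+1$ cells of length $h$, since their cells miss $E$. Put $q=\lceil(\delta\zeta)^{-1/(2k)}\rceil$. Cut each cell into $q$ equal parts, and cut further by rank so that no run has more than $\lceil n/(rq)\rceil$ points. This gives at most $2rq$ runs satisfying (5) with $2\lambda$.

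Perform $T$ rounds on this fixed partition. The counts in the runs decrease geometrically, so the total squared bias is at most $C\lambda Q$. The total variance is at most $C\sigma^2Trq$. At most $\rho^Tn$ points remain.

*(c) The points left by (b) and those within distance $h$ of $E\cap\{\varphi=0\}$.* The latter number $o_p(n)$ by (6), since $f=0$ on that set. Apply Lemma A.2 on $[-A,A]$. With probability tending to one, the total variance is at most
$$C\sigma^2\big\{(\rho^TA^{2k-1}/\delta)^{1/(2k)}h^{-1}+\log n\big\}.$$

Choose $T$ so that the variance in (c) is at most $\sigma^2\delta/h$ for large $n$. Then choose $\zeta$ so that the same holds in (b), which is possible because $\zeta q\to0$ as $\zeta\to0$. This proves (10).

**Step 4 (lower bound).** We may assume $F>0$. Two classical results are used.

* The eigenvalues of $\int_0^1(g^{(k)})^2$ relative to $\int_0^1g^2$, for functions whose derivatives of orders $0,\dots,k-1$ vanish at both endpoints, are asymptotic to $(\pi j)^{2k}$ (Naimark, 1967).
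* In the model $y_j=\theta_j+\sigma\xi_j$ with independent standard normal $\xi_j$, the minimax squared-error risk over $\sum_j(\pi j)^{2k}\theta_j^2\le B$ is asymptotic to
$$\{(2k+1)B\}^{1/(2k+1)}\big[k\sigma^2/\{\pi(k+1)\}\big]^{2k/(2k+1)}$$
as $B\to\infty$ (Pinsker, 1980; Tsybakov, 2009, Chapter 3).

The least value of $\int(m^{(k)})^2$ given $(m(X_i))_i$ is a quadratic form. In suitable orthonormal coordinates, the mean vectors generated by $\mathcal W$ therefore form an ellipsoid $\sum a_j\theta_j^2\le Q$ with $0\le a_1\le a_2\le\cdots$.

Fix $t>0$. Take $A$ large and $\eta,\zeta$ small in Lemma A.4, so that $\int_E\varphi^{1/(2k)}\ge(1-\delta)F$. Divide the line into windows of length $Rh$, where $R$ is a large constant. For large $n$, $\varphi$ is constant on every window that meets $E\cap\{\varphi>0\}$. By the first result and rescaling, such a window supports a space of dimension at least $(1-\delta)tR\varphi^{1/(2k)}$ on which
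$$\int(g^{(k)})^2\le(1-\delta)(\pi t/h)^{2k}\varphi\int g^2.$$

Up to translation and scaling, only finitely many spaces occur, and they consist of Lipschitz functions. Hence (6) gives $\sum_ig(X_i)^2\ge\{1-o_p(1)\}n\varphi\int g^2$, uniformly over these spaces. The min–max principle, applied to their direct sum, shows that with probability tending to one
$$\#\{j:a_j\le(\pi t/h)^{2k}/n\}\ge(1-\delta)^2tF/h.$$

This holds for all $t$ and $\delta$. Using a finite grid of values of $t$ and the monotonicity of $a_j$, we conclude that, for every $\delta>0$ and with probability tending to one,
$$a_j\le(1+\delta)(\pi j/F)^{2k}/n\qquad\text{for }\delta/h\le j\le1/(\delta h).$$

Our ellipsoid thus contains the section, on these coordinates, of Pinsker's ellipsoid with $B=nQF^{2k}/(1+\delta)$. Passing to this section lowers the minimax risk by at most $\sigma^2\delta/h+B(\delta h/\pi)^{2k}$, because the omitted low coordinates can be estimated by $y_j$ and the high ones by zero. By the second result,
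$$n^{-1/(2k+1)}R_n^*\ge\Pi-C\delta$$
with probability tending to one. Letting $\delta\to0$ completes the proof. □
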